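# How Many Policy Evaluations Does One Actor Update Need? Perturbation Schemes for Finite-Horizon Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

An actor that sees only the critic's table of costs-to-go must infer its gradient from the tables of perturbed policies. We determine, up to subpolynomial factors, how many tables of inverse-polynomial accuracy it needs in a Markov decision process with $T$ stages, $n$ states and $N$-dimensional actions. With polynomially many states, a deterministic cycle of perturbations needs about $NT$ tables, and random perturbations drawn in advance need about $N+\sqrt{NT}$. Adaptive perturbations need only about $\min\{NT,\,N+\log n\}$, for every $n$. The adaptive algorithm is deterministic. It assumes that the gradient has at least inverse-polynomial size at each state and stage, and we show that this assumption cannot be dropped.

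**Keywords:** Finite-horizon Markov decision processes, actor-critic algorithms, simultaneous perturbation, Hadamard matrices, query complexity

## 1. Introduction

Actor-critic algorithms for Markov decision processes (MDPs) divide the work of policy iteration between a critic, which evaluates a policy, and an actor, which improves it [1]. Simultaneous perturbation stochastic approximation (SPSA) [2] allows the actor to treat the critic as a black box. The actor perturbs all its parameters, has the perturbed policy evaluated, and correlates the result with the perturbation. Random perturbations can be replaced by a cycle through the rows of a Hadamard matrix [3]. For $d$ parameters, the shortest cycle with the required orthogonality properties has length $d+1$ [4].

Bhatnagar and Abdulla [5] apply this method to finite-horizon MDPs. With $T$ stages, $n$ states and $N$-dimensional actions, a policy has $nNT$ parameters. Yet their cycle has length at most $2N$, because the same Hadamard row is used at every state and stage. Some saving is to be expected, since the critic returns a table of $nT$ numbers. However, each entry of this table also responds to the perturbations at all later stages.

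This raises a question that, to our knowledge, has not been studied. *How many tables are needed to recover the gradient at every state and stage?*

We show that the answer depends on how the perturbations are chosen. Table 1 gives the bounds.

**Table 1.** Number of tables for one gradient of constant accuracy. The tables have accuracy $(NT)^{-C}$ for a large constant $C$, the gradient is bounded away from zero at each state and stage, and $b=\Theta(\log NT)$. Constant factors are omitted. The first two lower bounds require $n$ to exceed a polynomial in $NT$.

| Perturbations | Lower bound | Upper bound |
|---|---|---|
| Fixed, deterministic | $NT/b$ (Theorem 3) | $NT$ |
| Fixed, random | $(N+\sqrt{NT})/b^{3/2}$ (Theorem 5) | $(N+\sqrt{NT})\log(nNT)$ (Theorem 1) |
| Adaptive | $\min\{NT,N+\log n\}/b$ (Theorem 4) | $\min\{NT,(N+\log n)2^{O(\sqrt{\log NT})}\}$ (Theorem 2) |

For scalar actions and polynomially many states, the three rows read $T$, $\sqrt T$ and $T^{o(1)}$. The last is our main result. The adaptive algorithm uses the gradients it has already found to cancel, at selected stages, the signal coming from later stages. The horizon then falls into pieces that can be examined simultaneously.

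The closest earlier results concern matrices accessed through matrix-vector products. Our problem is to find the block diagonal of the Jacobian of the table. The column grouping of [6] does this with $NT$ products. For stochastic diagonal estimation [7], which here coincides with averaged SPSA, the bounds of [8] also give order $NT$, times a logarithm. Removing a low-rank part first [8, 9] gains little when the process consists of many disjoint trajectories. Hierarchical matrix recovery [10] costs at least the rank of the off-diagonal blocks, which can be $n$, and uses products with the transpose. These bounds are all at least linear in $T$ or in $n$, whereas Theorem 2 is subpolynomial in $T$ and logarithmic in $n$.

Inverses of *symmetric* M-matrices are handled with polylogarithmic overhead by recursive preconditioning in [11]. Our matrix is triangular, and the critic supplies no products with its transpose. The latter restriction can be costly in general [12].

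Several ingredients are borrowed. Fitting a model and then correcting it by its residual is the idea of [9] and of the debiased Lasso [13]. The adaptive algorithm combines Johnson–Lindenstrauss embeddings [14] with nested iterative refinement, and its levels are balanced much as in the directed Laplacian solver of [15]. Theorem 3 starts from the counting argument of coin weighing [16], and Lemma 6 is the elliptical potential inequality [17].

### 1.1 Application to Actor-Critic Algorithms

The vector that we estimate is the one that drives the differential equation (19) of [5]. Section 2.1 shows that the shared Hadamard cycle estimates a different vector, namely the expected sum of these gradients over the remaining stages. By Theorem 3, no other deterministic cycle of length $o(NT/b)$ recovers the gradient, however its tables are processed. These statements concern gradient estimation, and we make no claim about the limit points of the recursions in [5].

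For randomized policies on $N+1$ actions, the gradient consists of differences of action values. Our algorithms therefore also supply the input to a policy improvement step from state values alone. Throughout, we count policy evaluations. An actor that can inspect individual simulated transitions has other methods available.

Section 2 describes the model and two algorithms, which are analyzed in Section 3. Section 4 proves the lower bounds, and Section 5 lists what remains open.

## 2. Framework and Algorithms

Consider an MDP with $n\ge2$ states, stages $r=0,\dots,T-1$ with $T\ge2$, and actions in $[-1,1]^N$. Its transition probabilities are $p_r(i,a,j)$, its single-stage costs are $g_r(i,a,j)$, and its terminal costs are $g_T(j)$. A pair $x=(r,i)$ with $r<T$ is a *node*, and a function on nodes is a *table*.

Fix a policy $\pi=(\mu_r(i))$ with cost-to-go $V^\pi$, and put

$$Q(x,a)=\sum_j p_r(i,a,j)\big(g_r(i,a,j)+V^\pi(r+1,j)\big),\qquad \gamma(x)=\nabla_aQ(x,\mu_r(i)).$$

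Thus $\gamma(x)\in\mathbb R^N$ is the gradient of $V^\pi(x)$ with respect to the action at $x$. Let $P$ be the transition matrix between nodes under $\pi$. Its rows at stage $T-1$ are zero.

**Assumption (A)** The functions $p_r$ and $g_r$ are twice continuously differentiable in $a$, and the actions of $\pi$ are interior. Costs are scaled so that $|\gamma(x)|_\infty\le1$ for all $x$.

We write $|\cdot|$ for the Euclidean norm and $e_j$ for the coordinate vectors. The symbol $\log$ denotes the base 2 logarithm. The letters $C$ and $c$ denote positive absolute constants, and $\epsilon,\zeta,\eta$ lie in $(0,1]$.

### 2.1 Overview and Motivation

A *probe* is a table $u$ with values in $[-1,1]^N$. Its *response* is the table $D$ that solves

$$D(x)=\gamma(x)^\top u(x)+PD(x).\tag{1}$$

In particular, $|D(x)|\le NT$.

Under Assumption (A) there is a constant $B$ such that, for all $x$, all $v\in[-1,1]^N$ and all small $\delta>0$, moving the action at $x$ by $\delta v$ has the following effects. It changes $Q$ by $\delta\gamma(x)^\top v$ up to an error of $B\delta^2$, and it changes the transition law by at most $B\delta$ in $\ell_1$.

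**Lemma 1** *For such $\delta$, the table $W=(V^{\pi+\delta u}-V^\pi)/\delta$ is within $2BNT^2\delta$ of $D$ at every node.*

**Proof:** Let $P'$ be the transition matrix under $\pi+\delta u$. Subtracting the evaluation equations of the two policies gives $W=\gamma^\top u+e+P'W$ with $|e|_\infty\le B\delta$. Hence

$$W-D=e+(P'-P)D+P'(W-D).$$

Backward induction gives $|W-D|_\infty\le TB\delta(1+NT)$. □

Thus $k+1$ tables of accuracy $\delta\eta/4$, with $\delta\le\eta/(4BNT^2)$, yield $k$ responses of accuracy $\eta$. We therefore adopt the following model.

An *instance* is an unknown pair $(P,\gamma)$. A *scheme* submits probes and receives for each an *answer*, which is a table within $\eta$ of the response at every node. The error may depend arbitrarily on the probes submitted so far. The scheme has *accuracy* $\epsilon$ if, for every instance and every rule for answering, its output satisfies

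$$\max_x|\hat\gamma(x)-\gamma(x)|_\infty\le\epsilon$$

with probability at least $2/3$. A deterministic scheme must always succeed. A scheme is *fixed* if its probes do not depend on the answers, and *adaptive* if they may. We put

$$b=\log(4NT/\eta).$$

Every instance arises from an MDP with action-independent transitions, costs $\gamma(x)^\top a$, no terminal cost and $\pi=0$. In that MDP the cost-to-go of any policy $u$ is exactly the response to $u$. Our lower bounds therefore hold even for schemes that evaluate policies far from $\pi$.

Three simple schemes illustrate the problem.

1. Putting $u=e_j$ on one stage and zero elsewhere reveals $\gamma_j$ on that stage. Hence $NT$ probes suffice if $\eta\le\epsilon$.

2. In [5], $u(x)=\Delta$ for all $x$, and $\Delta\Delta^\top$ averages to the identity over the cycle. By (1), the cycle average of $D(x)\Delta$ is $(I-P)^{-1}\gamma(x)$, which in general differs from $\gamma(x)$.

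3. If answers were exact, the $N$ probes $u(r,i)=(\epsilon/2)^re_j$ would suffice, since $(2/\epsilon)^rD(r,i)$ is within $\epsilon$ of $\gamma_j(r,i)$. This needs exponentially accurate tables, which is why $\eta$ belongs in the model.

The adaptive algorithm uses one more condition.

**Assumption (B)** The instance has *margin* $\zeta$, that is, $|\gamma(x)|_\infty\ge\zeta$ for every $x$.

**Remark:** Only one coordinate at each node needs to be large, and the scheme need not know which. If the evaluator accepts an extra action coordinate that is simply added to the cost, then (B) holds with $\zeta=1$ in every MDP.

### 2.2 Algorithm with Random Fixed Perturbations (RFP)

As in [5], all states of a stage share one sign vector. The vectors of different stages are now independent.

**Algorithm RFP**

- *Step 0 (Initialize):* Fix $k$. Draw independent uniform vectors $\xi^l=(\xi^l_0,\dots,\xi^l_{T-1})\in(\{\pm1\}^N)^T$ for $l=1,\dots,2k$. Submit the probes $u^l(r,i)=\xi_r^l$ in this order. Call the answers $\tilde D_l$, and put $\tilde D_l(T,\cdot)=0$.

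- *Step 1:* For each $x=(r,i)$, use the first $k$ answers to find $\beta\in[-1,1]^N$ and a probability vector $q$ such that the residuals
$$\rho_l=\tilde D_l(x)-\beta^\top\xi_r^l-\sum_jq_j\tilde D_l(r+1,j)$$
satisfy $|\rho_l|\le2\eta$ for $l\le k$. The true gradient and transition law are feasible for this linear program.

- *Step 2 (termination):* Output $\hat\gamma(x)=\beta+\frac1k\sum_{l=k+1}^{2k}\rho_l\,\xi_r^l$.

### 2.3 Algorithm with Adaptive Cancelling Perturbations (ACP)

Set

$$R=\frac{NT}{\epsilon\zeta},\quad L=\big\lceil\sqrt{\log R}\,\big\rceil,\quad m=2^{L+4},\quad d=\lceil Cm^{12}\log(nT)\rceil,\quad K=\max\{N,md\}.$$

Then $m\ge\max\{32,5L\}$ and $T\le R\le m^L\le R^{20}$.

An *$\ell$-block* is a maximal set of stages with the same value of $\lfloor r/m^\ell\rfloor$. A stage $r$ is *$\ell$-interior* if $m^\ell$ does not divide $r$. It is an *$\ell$-gate* if in addition $m^{\ell-1}$ divides $r$, and its *index* is then $(r/m^{\ell-1})\bmod m$. We apply these words to the nodes of a stage as well. An $\ell$-block has at most $m-1$ gates. Each stage $r\ge1$ is an $\ell$-gate for exactly one $\ell\in\{1,\dots,L\}$.

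Probes are processed $K$ at a time. An *input* $U$ assigns an $N\times K$ matrix to each node. Its *cost table* is $F(x)=\gamma(x)^\top U(x)$, a row vector that the scheme does not know. For vector-valued tables we write $\|F\|=\max_x|F(x)|$.

Let $G_\ell F(x)$ be the expected sum of $F$ along the trajectory from $x$, inclusive, to the end of the $\ell$-block of $x$. The critic provides $G_LF$. The routine $\mathrm{Eval}_{\ell,p}(U)$ below approximates $G_\ell F$ to within $m^{-p}$. In effect it is a critic for a process that is cut at every multiple of $m^\ell$.

We use the Johnson–Lindenstrauss lemma [14] in the following form. If the constant in $d$ is large enough, then for any family of at most $nT$ row vectors $X(y)$ in the unit ball of $\mathbb R^K$ there is a $K\times d$ matrix $\Omega$ with

$$\big|\langle X(y)\Omega,X(z)\Omega\rangle-\langle X(y),X(z)\rangle\big|\le m^{-6}\quad\text{for all }y,z.\tag{2}$$

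The vectors will be known to the scheme, so $\Omega$ can be chosen deterministically.

Two subroutines become available at level $\ell$ once $\hat\gamma$ is known on the $\ell$-gates. Let $j(x)$ maximize $|\hat\gamma_j(x)|$.

**Inject$_q(Z)$**, for a table $Z$ on the $\ell$-gates with $\|Z\|\le2$. Let
$$U(x)=\frac{e_{j(x)}Z(x)}{2m\,\hat\gamma_{j(x)}(x)}$$
on the gates and $U=0$ elsewhere. Return $2m\,\mathrm{Eval}_{\ell,q}(U)$.

**Cancel$(X)$**, for a table $X$ on the $\ell$-gates with $\|X\|\le1$.

1. Choose $\Omega$ as in (2), and divide the first $md$ columns into $m$ groups of size $d$.
2. At a gate node $x$ of index $a$, let $Z^0(x)$ equal $X(x)\Omega$ in group $a$ and zero in the other columns. Compute $\mathrm{Inject}_4(Z^0)$, and let $y(x)$ be group $a+1$ of its value at $x$.
3. If $x$ lies on the last gate of its block, put $w(x)=0$. Otherwise choose $w(x)$ in the convex hull of the values of $X$ with $|w(x)\Omega-y(x)|\le4m^{-3}$.
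4. Return $w-X$.

**Algorithm ACP**

- *Step 0 (Initialize):* Obtain $\hat\gamma$ at stage 0 from $N$ probes supported on that stage. Let $\mathrm{Eval}_{L,p}(U)$ submit the $K$ columns of $\zeta U/2$ and multiply the answers by $2/\zeta$. Set $\ell:=L$.

- *Step 1:* For $a=1,\dots,m-1$, let $U=N^{-1/2}(I_N\;\,0)$ on the $\ell$-gates of index $a$ and $U=0$ elsewhere. On those gates, let $\hat\gamma^\top$ be the first $N$ columns of $\sqrt N\,\mathrm{Eval}_{\ell,L+4}(U)$. If $\ell=1$, go to Step 3.

- *Step 2:* Define $\mathrm{Eval}_{\ell-1,p}(U)$ using the subroutines of level $\ell$. Start from $\tilde Y_0=m\,\mathrm{Eval}_{\ell,p+4}(U/m)$. For $t=0,\dots,p+1$, put $\rho_t=2m^{1-t}$ and compute
$$Z_t=\mathrm{Cancel}\big(\tilde Y_t|_{\ell\text{-gates}}/\rho_t\big),\qquad \tilde Y_{t+1}=\tilde Y_t+\rho_t\,\mathrm{Inject}_{p+4-t}(Z_t).$$
The routine returns $\tilde Y_{p+2}$. Set $\ell:=\ell-1$ and go to Step 1.

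- *Step 3 (termination):* Output $\hat\gamma$.

**Remark:** Treating the gates of a block one after another would multiply the cost by $m$ at each level, and so by about $T$ in all. Cancel instead compresses the data of each gate by a factor $m$, so that all gates fit into one call. The compression can be undone approximately because an expectation lies in the convex hull of the values being averaged. The loop in Step 2 removes the remaining error.

## 3. Analysis of the Algorithms

### 3.1 Analysis for RFP

We use the matrix deviation inequality [18]. Let $A$ have $k$ rows and independent uniform $\pm1$ entries, and let $\mathcal K$ be a bounded set. Then, with probability at least $1-2e^{-t^2}$,

$$\sup_{v\in\mathcal K}\Big||Av|-\sqrt k\,|v|\Big|\le C\Big(\mathbb E\sup_{v\in\mathcal K}\langle Z,v\rangle+t\sup_{v\in\mathcal K}|v|\Big),\tag{3}$$

where $Z$ is a standard Gaussian vector.

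**Theorem 1** *If $\eta\le\epsilon/4$, then RFP has accuracy $\epsilon$ on all instances with $O\big(\epsilon^{-1}(N+\sqrt{NT})\log(nNT)\big)$ probes.*

**Proof:** Let $\iota_r$ embed $\mathbb R^N$ as block $r$ of $\mathbb R^{NT}$. Define $M(x)=\iota_r\gamma(x)+PM(x)$ for $x=(r,i)$, and $M(T,\cdot)=0$. Then $M(x)\in[-1,1]^{NT}$, its blocks before block $r$ vanish, and the response to $u^l$ at $x$ is $\langle M(x),\xi^l\rangle$.

For the pair $(\beta,q)$ chosen at $x$, put
$$v=M(x)-\iota_r\beta-\sum_jq_jM(r+1,j).$$
Block $r$ of $v$ is $\gamma(x)-\beta$, and $|\rho_l-\langle v,\xi^l\rangle|\le2\eta$ for every $l$. In particular $|\langle v,\xi^l\rangle|\le4\eta$ for $l\le k$.

The vector $v$ lies in $\mathcal K_r-\mathcal K_r$, where
$$\mathcal K_r=\iota_r[-1,1]^N+\mathrm{conv}\{M(r+1,j)\}_j.$$
For this difference set, the expectation in (3) is at most $2N+2\sqrt{2NT\ln n}$, and the radius is at most $2\sqrt{NT}$. Let $\Lambda=\ln(12nNT)$. Apply (3) at every stage, with rows $\xi^1,\dots,\xi^k$ and $t^2=\Lambda$. With probability at least $5/6$, all nodes satisfy

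$$|v|\le4\eta+C(N+\sqrt{NT})\sqrt{\Lambda/k}.$$

Now condition on the first $k$ probes and answers, which determine $v$. Each coordinate of
$$\frac1k\sum_{l>k}\langle v,\xi^l\rangle\xi_r^l-(\gamma(x)-\beta)$$
is a weighted sum of independent signs, whose squared weights sum to at most $|v|^2/k$. By Hoeffding's inequality, with probability at least $5/6$ each of the $nNT$ coordinates is at most the corresponding $|v|\sqrt{2\Lambda/k}$ in absolute value.

For $k\ge32\Lambda$, the error of $\hat\gamma$ is therefore at most $3\eta+C(N+\sqrt{NT})\Lambda/k$. The stated number of probes makes this at most $\epsilon$. □

### 3.2 Analysis for ACP

We use Assumption (B) here. For a table $Y$, let $H_\ell Y(x)$ be the expected value of $Y$ at the first $\ell$-gate strictly after $x$ in the same $\ell$-block. If there is no such gate, let it be zero.

**Lemma 2** *Let $F'$ be supported on the $\ell$-gates.*

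*(a) $\|G_\ell F'\|\le m\|F'\|$. Restricted to the $\ell$-gates, $G_\ell$ is the inverse of $I-H_\ell$.*

*(b) For any table $F$, the table $Y=G_\ell(F+F')$ satisfies $G_{\ell-1}F=Y-H_\ell Y$ off the $\ell$-gates.*

**Proof:** Splitting the trajectory at the next gate gives $(I-H_\ell)G_\ell=G_{\ell-1}$. An $\ell$-gate is the first stage of its $(\ell-1)$-block, so $G_{\ell-1}F'=F'$. These identities give (b). They also give the inverse relation in (a), because $H_\ell Y$ depends only on the values of $Y$ on the gates. The norm bound holds because a block has fewer than $m$ gates. □

Call an input *$\ell$-admissible* if its entries are at most $2/\zeta$ in absolute value and its cost table satisfies

$$\sum_{r\in\mathcal B}\max_i|F(r,i)|\le1\quad\text{for every }\ell\text{-block }\mathcal B.$$

Say that *level $\ell$ is correct* if, for every such input and every $1\le p\le L+4\ell$, the table $\mathrm{Eval}_{\ell,p}(U)$ is within $m^{-p}$ of $G_\ell F$ at all $\ell$-interior nodes. By Step 0, level $L$ is correct provided that

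$$2\sqrt K\,\eta/\zeta\le m^{-5L}.\tag{4}$$

**Lemma 3** *Suppose level $\ell$ is correct. Then $|\hat\gamma-\gamma|\le\epsilon\zeta m^{-4}$ on the $\ell$-gates. Moreover, there is a scalar table $\kappa$ with $|\kappa|_\infty\le m^{-3}$ such that, for $1\le q\le L+4\ell$, the table $\mathrm{Inject}_q(Z)$ is within $2m^{1-q}$ of $G_\ell((1+\kappa)Z)$ at all $\ell$-interior nodes.*

**Proof:** Each input in Step 1 is supported on at most one stage per block, and $|F|\le1$ there. It is therefore admissible, and $G_\ell F=F$ on that stage. The error in $\hat\gamma$ is at most $\sqrt N\,m^{-L-4}\le\epsilon\zeta m^{-4}$.

By Assumption (B), $|\hat\gamma_{j(x)}(x)|\ge\zeta/2$. Define $\kappa$ on the gates by $1+\kappa(x)=\gamma_{j(x)}(x)/\hat\gamma_{j(x)}(x)$. Then $|\kappa(x)|\le2m^{-4}\le m^{-3}$.

The input used by Inject has entries at most $2/(m\zeta)$ and cost table $(1+\kappa)Z/(2m)$. It is admissible because $(m-1)(1+m^{-3})/m\le1$. Correctness of level $\ell$ now gives the second claim. □

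**Lemma 4** *Suppose level $\ell$ is correct and $\|X\|\le1$. Then $Z=\mathrm{Cancel}(X)$ is well defined, $\|Z\|\le2$, and*
$$|X+G_\ell((1+\kappa)Z)|\le11m^{-2}\quad\text{on the }\ell\text{-gates}.$$

**Proof:** Write $H=H_\ell$. By (2), $\|Z^0\|\le2$. Let $x$ be a gate node of index $a$ that is not on the last gate of its block. Within this block, group $a+1$ of $Z^0$ is nonzero only on the next gate. Hence group $a+1$ of $G_\ell((1+\kappa)Z^0)(x)$ equals $H((1+\kappa)X\Omega)(x)$. Lemma 3 gives

$$|y(x)-HX(x)\Omega|\le2m^{-3}+2m^{-3}.$$

The vector $HX(x)$ is a convex combination of values of $X$. It is thus a valid choice for $w(x)$, so Cancel is well defined.

For any valid choice, $v=w(x)-HX(x)$ satisfies $|v\Omega|\le8m^{-3}$. It has the form $\sum_zc_zX(z)$ with $\sum_z|c_z|\le2$. Expanding the squares and using (2), we get

$$|v|^2\le|v\Omega|^2+4m^{-6}\le68m^{-6}.$$

On the last gate of a block, $w=HX=0$. Hence $|w-HX|\le9m^{-3}$ on all gates.

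Clearly $\|Z\|\le2$. On the gates we can therefore write $(1+\kappa)Z=-(I-H)X+e$ with $\|e\|\le11m^{-3}$. Applying $G_\ell$ and Lemma 2(a) proves the claim. □

**Lemma 5** *If $\ell\ge2$ and level $\ell$ is correct, then level $\ell-1$ is correct.*

**Proof:** Let $U$ be $(\ell-1)$-admissible with cost table $F$, and let $1\le p\le L+4(\ell-1)$. Then $U/m$ is $\ell$-admissible and $\|G_\ell F\|\le m$. Every accuracy index used in Step 2 lies between $3$ and $L+4\ell$.

We claim that $|\tilde Y_t|\le\rho_t$ on the $\ell$-gates. This holds for $t=0$. If it holds for $t$, then the call to Cancel is legitimate, and Lemmas 3 and 4 give

$$|\tilde Y_{t+1}|\le\rho_t(11m^{-2}+2m^{-2})\le\rho_{t+1}$$

on the gates. In particular, $|\tilde Y_{p+2}|\le2m^{-p-1}$ there.

Put $F'=\sum_t\rho_t(1+\kappa)Z_t$ and $Y=G_\ell(F+F')$. At $\ell$-interior nodes, the first call has error at most $m^{-p-3}$. Update $t$ adds at most $2\rho_tm^{1-(p+4-t)}=4m^{-p-2}$. Since $p\le5L\le m$,

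$$|\tilde Y_{p+2}-Y|\le(4p+9)m^{-p-2}\le5m^{-p-1}.$$

Thus $|Y|\le7m^{-p-1}$ on the gates, and so $\|H_\ell Y\|\le7m^{-p-1}$.

An $(\ell-1)$-interior node is $\ell$-interior and is not an $\ell$-gate. At such a node, Lemma 2(b) gives
$$|\tilde Y_{p+2}-G_{\ell-1}F|\le12m^{-p-1}\le m^{-p}.\qquad\square$$

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $R=NT/(\epsilon\zeta)$ and $\eta\le R^{-C}$. Then a deterministic adaptive scheme has accuracy $\epsilon$ on all instances of margin $\zeta$ and uses at most*
$$\min\Big\{NT,\ (N+\log n)\,2^{C\sqrt{\log R}}\Big\}$$
*probes.*

**Proof:** If the minimum is $NT$, probe one stage at a time. Otherwise $\log n\le R$, so $K\le R^{O(1)}$, and (4) holds for large $C$. Run ACP. All levels are correct by Lemma 5. Lemma 3 then gives accuracy $\epsilon$ at every stage $r\ge1$, and Step 0 gives it at stage 0.

Let $c_\ell(p)$ be the number of probes used by $\mathrm{Eval}_{\ell,p}$. Then $c_L(p)=K$ and

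$$c_{\ell-1}(p)=c_\ell(p+4)+(p+2)c_\ell(4)+\sum_{q=3}^{p+4}c_\ell(q).$$

Since $2^{p+4}+16(p+2)+2^{p+5}\le80\cdot2^p$, induction gives $c_\ell(p)\le80^{L-\ell}2^pK$. The total number of probes is at most

$$N+Lm\,80^L\,2^{L+4}K.$$

Finally, $\log T\le L^2$, so $K\le(N+\log n)2^{O(L)}$. The total is therefore $(N+\log n)2^{O(L)}$. □

## 4. Lower Bounds

For a sequence of $k$ probes, let $U(x)\in[-1,1]^{N\times k}$ have their values at $x$ as its columns. Responses and answers at a node are then row vectors in $\mathbb R^k$.

### 4.1 Deterministic Fixed Perturbations

**Theorem 3** *Let $\epsilon<1/2$. A deterministic fixed scheme with accuracy $\epsilon$ on all instances uses at least $NT/b$ probes, even for $n=2$. If $n\ge4^b$, the same bound holds for instances of margin $1/2$.*

**Proof:** Suppose $kb<NT$. For $z=(z_t)\in(\{0,1\}^N)^T$, the sum $\sum_tz_t^\top U(t,1)$ lies in $[-NT,NT]^k$. This cube is covered by at most $2^{kb}<2^{NT}$ cells of side $\eta$. Subtracting two sums in the same cell gives a nonzero $z\in(\{-1,0,1\}^N)^T$ with

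$$\Big|\sum_tz_t^\top U(t,1)\Big|_\infty\le\eta.\tag{5}$$

Let $r$ be the first stage with $z_r\ne0$, and let $x=(r,1)$. We build two instances, labelled $+$ and $-$, that differ only at $x$ and have $\gamma(x)=\pm z_r/2$. At any node, the difference of their responses is the difference at $x$ multiplied by the probability of reaching $x$. If the difference at $x$ is at most $2\eta$ in each coordinate, then the average of the two responses is a valid answer in both instances. The scheme then fails on one of them.

For the first claim, put $\gamma(t,1)=z_t$ for $t>r$, and $\gamma=0$ at all remaining nodes other than $x$. Every node keeps its state, except that $x$ moves to state 2 in instance $-$. The difference at $x$ is the sum in (5).

For the second claim, take disjoint sets $A_+$ and $A_-$ of $h=\lfloor(n-1)/2\rfloor$ states each, neither containing state 1. Define two routes. At stage $t$, route $+$ visits state 1 if $z_t\neq0$, and a uniform state of $A_+$ otherwise. Route $-$ always visits a uniform state of $A_-$.

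The node $x$ continues along route $\pm$ in instance $\pm$. Any other node continues along route $+$ if its state is in $A_+\cup\{1\}$, and along route $-$ otherwise. Put $\gamma(t,1)=z_t$ when $t>r$ and $z_t\ne0$. Give every remaining node other than $x$ the gradient $e_1$ or $-e_1$, using independent random signs common to both instances. Both instances have margin $1/2$.

Each coordinate of the difference at $x$ now equals the corresponding coordinate in (5) plus at most $2hT$ independently signed terms of size at most $1/h$. Since $h\ge n/4\ge4N^2T^2/\eta^2$, Hoeffding's inequality shows that one of these $k$ extra sums exceeds $\eta$ in absolute value with probability at most

$$2k\,e^{-h\eta^2/(4T)}\le2NTe^{-NT}<1.$$

Suitable signs therefore exist. □

### 4.2 Adaptive Perturbations

**Theorem 4** *Let $\epsilon<1$. Every scheme, even a randomized adaptive one, with accuracy $\epsilon$ on instances of margin 1 uses at least $\min\{NT,N+\log n\}/(16b)$ probes.*

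**Proof:** Choose the vectors $\gamma(x)$ independently and uniformly from $\{\pm1\}^N$. Let the transitions at stages $r\le T-2$ be independent uniform permutations $\sigma_r$ of the states. By averaging, we may assume that the scheme is deterministic and succeeds with probability at least $2/3$ on this random instance. Clearly it uses $k\ge1$ probes.

To answer a probe, round its entries toward zero to multiples of $\eta/(NT)$, and return the exact response to the rounded probe. This answer is valid, and each of its entries takes one of at most $2N^2T^2/\eta+1\le4^b$ values. The $k$ answers at a node thus form one letter from an alphabet of size $M\le4^{kb}$. The whole transcript is a list of words $d_0,\dots,d_{T-1}$, one per stage, each with $n$ letters.

A transcript determines the rounded probes $\bar U$ and the output. For this transcript to occur and the scheme to succeed, $\gamma$ must equal the table of signs of the output. This has probability at most $2^{-nNT}$. In addition, (1) requires

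$$d_{r+1}(\sigma_r(i))=d_r(i)-\gamma(r,i)^\top\bar U(r,i)\quad\text{for all }i\text{ and }r\le T-2.$$

So $\sigma_r$ must rearrange $d_{r+1}$ into a prescribed word. This has probability at most $1/o(d_{r+1})$, where $o(d)$ is the number of distinct rearrangements of $d$.

The sum of $1/o(d)$ over all words is the number $J$ of multisets of $n$ letters. Summing over transcripts therefore gives

$$\Pr(\text{success})\le2^{-nNT}M^nJ^{T-1}.\tag{6}$$

Suppose that $2kb\le\min\{NT/4,\ N/2+\log n-4\}$. The number $J$ is the coefficient of $z^n$ in $(1-z)^{-M}$. Take $z=2^{-N/2}$, for which $(1-z)^{-1}\le2^{3z}$ and $zM\le n/16$. Then

$$J\le z^{-n}(1-z)^{-M}\le2^{nN/2+3n/16}\le2^{3nN/4}.$$

Also $M^n\le2^{nNT/4}$. The right side of (6) is thus at most $2^{-3nN/4}<2/3$, a contradiction. Since $kb\ge2$, we conclude that
$$4kb\ge2kb+4>\tfrac14\min\{NT,N+\log n\}.\qquad\square$$

### 4.3 Random Fixed Perturbations

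We need the following form of the elliptical potential inequality [17].

**Lemma 6** *Let $U_0,\dots,U_{T-1}\in[-1,1]^{N\times k}$ and $\Sigma_r=\eta^2I+\sum_{t>r}U_t^\top U_t$. Then*
$$\sum_{r=0}^{T-1}\min\{1,\operatorname{tr}(U_r\Sigma_r^{-1}U_r^\top)\}\le2kb.$$

**Proof:** We have
$$\frac{\det\Sigma_{r-1}}{\det\Sigma_r}=\det(I+U_r\Sigma_r^{-1}U_r^\top)\ge1+\operatorname{tr}(U_r\Sigma_r^{-1}U_r^\top).$$
Take logarithms, sum over $r$, and use $\log(1+z)\ge\min\{1,z\}$. Hadamard's inequality gives $\det\Sigma_{-1}/\det\Sigma_{T-1}\le(1+NT/\eta^2)^k\le4^{kb}$. □

**Theorem 5** *Let $\epsilon<1$ and $n\ge\sqrt{NT}$. A randomized fixed scheme with accuracy $\epsilon$ on instances of margin $1/2$ uses at least $c(N+\sqrt{NT})/b^{3/2}$ probes.*

**Proof:** For $N\ge T$ this follows from Theorem 4. Let $N<T$, and suppose that $1\le k\le c\sqrt{NT}/b^{3/2}$. Put $w=100k$ and $\tau=c_1/\sqrt b$. We choose the small constant $c_1$ first and $c$ afterwards, so that in particular $w<n$.

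*The instance.* Choose independently and uniformly a stage $r\le T-2$, a state $i\le w$, a coordinate $j\le N$ and a sign $s$. Let $x=(r,i)$ and $\gamma(x)=se_j$.

After stage $r$, the states $1,\dots,w$ form $w$ disjoint paths. Path $y$ visits $\sigma_t(y)$ at stage $t$, where the $\sigma_t$ are independent uniform permutations. At path nodes, all coordinates of $\gamma$ are independent $\mathcal N(3/4,\tau^2)$ variables. The node $x$ enters path $y$ with probability

$$q_y=\frac{1+\tau(W_y-\bar W)}{w},\qquad W\sim\mathcal N(0,I_w),$$

where a bar denotes the average over $y$. Every other node has gradient $e_1$ and moves to state $w+1$. Thus no node leads to $x$.

Answer exactly at all nodes other than $x$. These answers do not involve $s$ or $W$. Let $h_y$ be the response at the start of path $y$ plus an independent $\mathcal N(0,\tau^2\eta^2I_k)$ vector, and let $u=e_j^\top U(x)$. At $x$, answer

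$$su+\sum_yq_yh_y.\tag{7}$$

The construction uses $O(4^b)$ standard Gaussian variables. For small $c_1$, with probability at least $49/50$ all of them are at most $1/(4\tau)$ in absolute value. In that event $q$ is a probability vector, the instance satisfies $1/2\le|\gamma|_\infty\le1$ at every node, and the answers are valid for any probes. The scheme must therefore find $s$ with probability at least $\frac23\cdot\frac{49}{50}>0.65$. We show that, for any fixed probes, this probability is at most $0.6$.

*Good paths.* Put
$$\Sigma^y=\eta^2I+\sum_{t>r}U(t,\sigma_t(y))^\top U(t,\sigma_t(y)).$$
For fixed $y$ and $r$, the states $i,\sigma_{r+1}(y),\sigma_{r+2}(y),\dots$ are independent and uniform. Applying Lemma 6 along a sequence of independent uniform states and averaging over $r$ gives

$$\mathbb E\min\{1,\operatorname{tr}(U(x)(\Sigma^y)^{-1}U(x)^\top)\}\le4kb/T.$$

Let $\theta=400kb/T$, which is less than 1 for small $c$, and let $\lambda=100\theta/N$. Call $y$ *good* if $u(\Sigma^y)^{-1}u^\top\le\lambda$.

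By Markov's inequality, the trace exceeds $\theta$ with probability at most $1/100$. When it does not, at most a fraction $1/100$ of the choices of $j$ make $y$ bad. Each path is thus bad with probability at most $1/50$. Hence, with probability at least $0.96$, at least $50k$ paths are good. Condition on values of $r,i,j$ and the permutations for which this holds.

*Hiding the sign.* The vectors $h_y$ are independent Gaussians with covariances $\tau^2\Sigma^y$. For good $y$ we have $\Sigma^y\succeq u^\top u/\lambda$. After enlarging the probability space independently of $(s,W)$, we may therefore write

$$h_y=\tau\lambda^{-1/2}\xi_yu+h_y'\qquad(y\text{ good}),$$

where the $\xi_y$ are independent standard Gaussians, independent of all the $h'_y$.

Consider the vectors $z\in\mathbb R^w$ that are supported on good paths and satisfy $\sum_yz_y=0$ and $\sum_yz_yh'_y=0$. They form a subspace that is independent of $\xi$ and has dimension at least $50k-k-1\ge48k$. Let $\xi'$ be the projection of $\xi$ onto it. The variable $|\xi'|^2$ is chi-squared with at least $48k$ degrees of freedom, so $|\xi'|^2\ge k$ with probability at least $0.99$.

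In that event, the vector $z=\sqrt\lambda\,\xi'/(\tau|\xi'|^2)$ satisfies

$$\sum_yz_y=0,\qquad\sum_yz_yh_y=u,\qquad|z|\le\tau^{-1}\sqrt{\lambda/k}.$$

Now condition on everything except $s$ and $W$. With $W'=W+s\,wz/\tau$, the answer (7) equals
$$\bar h+\frac\tau w\sum_y(W'_y-\bar W')h_y.$$
It depends on $s$ only through $W'\sim\mathcal N(s\,wz/\tau,I)$. For small $c$,

$$\frac{w|z|}{\tau}\le\frac{100\sqrt{k\lambda}}{\tau^2}=\frac{2\cdot10^4}{c_1^2}\cdot\frac{kb^{3/2}}{\sqrt{NT}}\le\frac1{10}.$$

No test based on $W'$ then finds $s$ with probability above $0.55$. Adding the probabilities $0.04$ and $0.01$ of the excluded events gives $0.6$, a contradiction. □

### 4.4 The Role of Assumption (B)

**Theorem 6** *Let $N=1$, $n\ge T$ and $\epsilon\le c/(T\sqrt b)$. Every scheme, even a randomized adaptive one, with accuracy $\epsilon$ on all instances uses at least $T/(2b)$ probes.*

**Proof:** Suppose $2kb<T$, and number the states from 0. Every node other than the nodes $(r,r)$ has zero gradient and keeps its state. The node $(r,r)$ has gradient $\gamma_r$. It moves to state $t>r$ with probability $\Pi_{rt}$ and otherwise keeps its state.

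If a probe has values $u_r$ at the nodes $(r,r)$, the responses there form the vector $Mu$, where $M=(I-\Pi)^{-1}\operatorname{diag}(\gamma_r)$. Every other response is zero or a known copy of one of these.

Put $\alpha=1/(20T)$ and $\nu=c_2\alpha/\sqrt b$. Draw an upper triangular $M$ with independent Gaussian entries of variance $\nu^2$, having mean $3/4$ on the diagonal and mean $\alpha$ above it. Answer with $Mu$ plus independent $\mathcal N(0,\nu^2\eta^2)$ noise, and copy these answers to the corresponding nodes. For small $c_2$, with probability at least $49/50$ all entries of $M$ are within $\alpha/4$ of their means and all noise terms are at most $\eta$ in absolute value.

In that event $M$ comes from an instance. Indeed, put $\gamma_r=M_{rr}$ and $A=M\operatorname{diag}(\gamma_r)^{-1}-I$. The entries of $A$ above the diagonal lie in $[\alpha/2,2\alpha]$, so those of $A^j$ are at most $2\alpha\,10^{1-j}$. Hence $\Pi=A-A^2+A^3-\cdots$ has entries in $[0,3\alpha]$ and row sums below 1. The scheme must therefore succeed with probability above $0.65$.

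Fix the random choices of the scheme. Each probe is then a function of earlier answers, so the likelihood of a transcript is the same function of $M$ as if its probes had been fixed in advance. The posterior law of $M_{rr}$ is thus Gaussian with variance
$$\frac{\nu^2}{1+U_r\Sigma_r^{-1}U_r^\top},$$
where $U_r=U(r,r)$ and $\Sigma_r$ is as in Lemma 6. Since $2kb<T$, that lemma gives some $r$ for which this variance exceeds $\nu^2/2$. For $\epsilon\le\nu/2$, the posterior probability of success is then at most $2\epsilon/(\nu\sqrt\pi)<0.6$, a contradiction. □

Taking $\epsilon=T^{-2}$, $\eta=T^{-C}$ and $n=T$ large shows that Theorem 2 fails without a margin.

## 5. Conclusions

We determined, up to subpolynomial factors, the number of policy evaluations needed for one gradient in a finite-horizon MDP. Its dependence on the horizon is linear for deterministic cycles, of square-root order for random perturbations, and subpolynomial for adaptive perturbations under Assumption (B). The constants in ACP are large, so Theorem 2 is an asymptotic result, and we report no numerical experiments.

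Two questions remain open. The first is whether the factor $2^{O(\sqrt{\log R})}$ can be made polylogarithmic. The second concerns constant accuracy without a margin, which Theorem 6 does not cover. For scalar actions and polynomially many states, we do not know whether adaptivity then improves on the $\sqrt T$ dependence of Theorem 1.
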